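\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}

\begin{document}

\begin{center}
{\Large\bf Trust-Region Methods on Affine-Transversal Hilbert Submanifolds: Pointwise Transversality and the Sharp {\L}ojasiewicz Exponent $3/4$}

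\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Abstract:} We study the feasible trust-region method of Song, Xue, Yuan, and Yue on the intersection of a Hilbert submanifold with an affine subspace. Their convergence theorem gives a subsequence of vanishing gradients under a uniform coercivity condition on the constraints. We first remove that condition: with a different projection and a cap on the radius, pointwise transversality suffices. We then prove that, with CG--Steihaug steps, the iterates have finite length and converge strongly whenever a {\L}ojasiewicz inequality holds with exponent below $3/4$. No compactness is required. The threshold is sharp. At exponent $3/4$ the iterates can diverge for a coercive polynomial, and also for an objective satisfying the Palais--Smale condition. Under a Fredholm condition on the Hessian, every exponent below one is admissible. In particular, for the clamped inextensible elastic rod, the method converges in $H^1$ to a single equilibrium from every feasible starting point.

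\medskip
\noindent\textbf{Keywords:} Hilbert manifolds, trust-region methods, truncated conjugate gradients, transversality, {\L}ojasiewicz--Simon inequality, elastic rods

\medskip
\noindent\textbf{AMS subject classifications:} 65K10, 58B20, 90C48, 49M37, 74K10.

\noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

\subsection{Model}

Let $\E$ and $\Y\neq\{0\}$ be real Hilbert spaces, let $\M\subset\E$ be a $C^2$ embedded submanifold, and let $B:\E\to\Y$ be bounded, linear, and onto. Given $c\in\Y$ and a $C^2$ functional $J:\E\to\R$, the problem is
\begin{equation}\label{eq:model}
\min\ J(x)\quad\text{s.t.}\quad x\in\M^B:=\M\cap\{x\in\E\mid Bx=c\}.
\end{equation}
The intersection is assumed to be nonempty and \emph{pointwise transversal}:
\begin{equation}\label{eq:trans}
B(\T_x\M)=\Y\qquad\text{for every }x\in\M^B.
\end{equation}

\subsection{Applications}

Problem \eqref{eq:model} arises when a geometric constraint on a field is combined with boundary or integral conditions; many examples are listed in \cite{I}. Our reference example is the inextensible elastic rod treated in \cite{II}. Its equilibria can be non-isolated, because of rotational symmetry, or degenerate, as at a buckling load. A convergence theory for this example therefore cannot assume an invertible Hessian.

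\subsection{Related Works}

Song, Xue, Yuan, and Yue \cite{I} construct a projection, a retraction, and a projection-induced metric on $\M^B$ from projections $P_x$ onto $\T_x\M$ that need not be orthogonal. They use these in the Riemannian trust-region method \cite{AMS} with Steihaug's inner solver \cite{St}. Their result \cite[Theorem 8.1]{I} is that the Riemannian gradients $g_k$ satisfy $\liminf\|g_k\|=0$, provided that $L_x:=BP_xB^*$ is uniformly coercive on bounded sets \cite[Assumption 5.1]{I}. The hypotheses are verified for rods in \cite{II}. For intersections of finite-dimensional manifolds, see \cite{CHH,YGY}.

Convergence of the iterates themselves has mostly been studied in finite dimensions. Absil, Mahony, and Andrews \cite{AMA} derive it from the {\L}ojasiewicz inequality for methods satisfying
\begin{equation}\label{eq:strong}
\|g_k\|\,\|x^{k+1}-x^k\|\le C\bigl(J(x^k)-J(x^{k+1})\bigr).
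\end{equation}
Noll and Rondepierre \cite{NR} obtain it for trust regions with a curvature-based acceptance test, and Zeng, Liu, Ouyang, and Milzarek \cite{ZLOM} for a regularized MINRES line search. For trust regions with truncated CG, Rebjock and Boumal \cite{RB} prove capture and superlinear convergence near minimizers with {\L}ojasiewicz exponent $1/2$. The work closest to our analysis of the inner solver is that of Chen and Meurant \cite{CM}. They show that the smallest Galerkin residual up to step $N$ is at most $\sqrt{N+1}$ times the minimal residual at step $N$, and that constant residuals attain this factor.

\subsection{Motivation}

Two difficulties are specific to infinite dimensions. Bounded sets are not compact, so \eqref{eq:trans} provides no uniform constants. Moreover, the number $N$ of CG iterations has no a priori bound, so the factor $\sqrt{N+1}$ cannot be absorbed into a constant. We show that the first difficulty can be removed and that the second is a real obstruction, whose size we determine.

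\subsection{Roadmap}

First, we replace $L_x$ by $BP_xP_x^*B^*$, which is invertible exactly when \eqref{eq:trans} holds, and cap the trust-region radius by a local retraction radius. Our framework also contains the method of \cite{I}, unchanged, under the assumptions made there.

Second, we prove that successful CG--Steihaug steps satisfy
\begin{equation}\label{eq:43}
\|g_k\|^{4/3}\,\|x^{k+1}-x^k\|\le C\bigl(J(x^k)-J(x^{k+1})\bigr).
\end{equation}
The power $4/3$ cannot be lowered, so \eqref{eq:strong} is false in general. A Fredholm condition restores \eqref{eq:strong}, however many CG iterations are performed.

Last, we draw the following conclusions, where $\theta$ is the {\L}ojasiewicz exponent.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Setting & Conclusion & Reference\\
\midrule
Uniform coercivity of $L_x$ & $\liminf\|g_k\|=0$ & \cite[Theorem 8.1]{I}\\
Pointwise transversality & $\liminf\|g_k\|=0$ & Theorem \ref{thm:liminf}\\
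\quad and $\theta<3/4$ & strong convergence, with rates & Theorem \ref{thm:main}\\
\quad and $\theta\ge3/4$ & divergence is possible & Theorem \ref{thm:sharp}\\
\quad and $\theta<1$, Fredholm condition & strong convergence, with rates & Theorem \ref{thm:main}\\
Clamped elastic rod & strong convergence, with rates & Corollary \ref{cor:rod}\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization}

Section \ref{sec:pre} fixes the assumptions, and Section \ref{sec:geo} constructs the operators on $\M^B$. Sections \ref{sec:cg} and \ref{sec:tr} analyze the inner and outer iterations. Section \ref{sec:sharp} contains the counterexamples, and Section \ref{sec:app} treats analytic problems and rods.

\subsection{Remark}

All statements concern exact arithmetic in $\E$, with the outer stopping tolerance set to zero. As in \cite{I}, the relative tolerance of the inner solver is fixed. We do not address superlinear rates.

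\section{Preliminaries}\label{sec:pre}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\E$. By \eqref{eq:trans} and the submersion theorem, $\M^B$ is a $C^2$ embedded submanifold with tangent spaces $\T_x:=\T_x\M\cap\ker B$. The Riemannian gradient $g(x)$ is the orthogonal projection of $\grad J(x)$ onto $\T_x$, and it is continuous on $\M^B$. Fix $x^0\in\M^B$ and put
\[
X:=\{x\in\M^B\mid J(x)\le J(x^0)\}.
\]
The following conditions are in force throughout. All of them are among the hypotheses of \cite{I}.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item[(i)] $X$ is bounded, and $\grad J$ and $\hess J$ are bounded on bounded sets.
\item[(ii)] $P_x$ is a bounded projection of $\E$ onto $\T_x\M$, continuous in $x$ for the operator norm, and $\|P_x\|\le K_P$ on $X$.
\item[(iii)] $R_x:\T_x\M\to\M$ is $C^2$, with $R_x(0)=x$ and $DR_x(0)=\Id$. There are $\sigma,K_2>0$ such that $\|D^2R_x(u)\|\le K_2$ for $x\in X$ and $\|u\|\le\sigma$.
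\end{enumerate}
\end{assumption}

By (i), $J$ is bounded on $X$. By (iii), the remainder $E_x(u):=R_x(u)-x-u$ satisfies
\begin{equation}\label{eq:E}
\|DE_x(u)\|\le K_2\|u\|,\qquad \|E_x(u)\|\le\tfrac12K_2\|u\|^2\qquad(x\in X,\ \|u\|\le\sigma).
\end{equation}
We do not assume that $\M$ is closed. The next lemma makes this unnecessary.

\begin{lemma}[Completeness]\label{lem:complete}
Let $x^k\in X$ and $x^{k+1}=R_{x^k}(u_k)$ with $\sum_k\|u_k\|<\infty$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a point of $X$.
\end{lemma}

\begin{proof}
Let $\varrho:=\min\{\sigma,1/(2K_2)\}$. For $x\in X$, let $U$ be the open ball of radius $\varrho$ in $\T_x\M$. By \eqref{eq:E},
\begin{equation}\label{eq:bilip}
\tfrac12\|u-u'\|\le\|R_x(u)-R_x(u')\|\le\tfrac32\|u-u'\|\qquad(u,u'\in\overline U).
\end{equation}
This proves the first assertion and shows that $R_x(\overline U)$ is closed in $\E$.

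The operators $DR_x(u):\T_x\M\to\T_{R_x(u)}\M$, $u\in U$, are bounded below by $1/2$. By the method of continuity \cite[Theorem 5.2]{GT}, applied in charts of $\M$, the set of $u$ for which they are onto is open and closed in $U$. It contains $0$, so it is $U$. By the inverse function theorem, $R_x(U)$ is open in $\M$.

Choose $k$ with $3\sum_{i\ge k}\|u_i\|<\varrho$ and take $x=x^k$. The arcs $\{R_{x^i}(su_i)\mid0\le s\le1\}$, $i\ge k$, form a connected set $\Gamma\subset\M$ whose points are at distance less than $\varrho/2$ from $x$. By \eqref{eq:bilip}, $\Gamma\cap R_x(U)=\Gamma\cap R_x(\overline U)$. This set is nonempty, open, and closed in $\Gamma$, so $\Gamma\subset R_x(\overline U)$. Hence the limit lies in $R_x(\overline U)\subset\M$. It lies in $X$ because $B$ and $J$ are continuous.
\end{proof}

\section{Geometry of $\M^B$}\label{sec:geo}

We build both the projection and the retraction on $\M^B$ from a right inverse of $B$.

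\subsection{Projection on $\M^B$}

\begin{definition}
A norm-continuous family $Z_x\in\mathcal L(\Y;\E)$, $x\in X$, is \emph{admissible} if $Z_x\Y\subset\T_x\M$, $BZ_x=\Id$, and, for some $K_B\ge1$,
\[
P_x^B:=(\Id-Z_xB)P_x\quad\text{satisfies}\quad\|P_x^B\|\le K_B\quad\text{on }X.
\]
\end{definition}

The operator $P_x^B$ maps $\E$ into $\T_x$ and fixes each vector of $\T_x$, so it is a projection onto $\T_x$. The norms $\|Z_x\|$ may be unbounded on $X$.

\begin{proposition}\label{prop:Z}
The family $Z_x:=P_xP_x^*B^*(BP_xP_x^*B^*)^{-1}$ is admissible, with $\|P_x^B\|\le K_P$.
\end{proposition}

\begin{proof}
By \eqref{eq:trans}, $F:=BP_x$ is onto, so $FF^*$ is invertible. Thus $Z_x=P_xF^*(FF^*)^{-1}$ is a right inverse of $B$ with values in $\T_x\M$, and it is continuous in $x$. Moreover,
\[
P_x^B=P_x\bigl(\Id-F^*(FF^*)^{-1}F\bigr),
\]
and the second factor is the orthogonal projection onto $\ker F$.
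\end{proof}

\subsection{Retraction on $\M^B$}

Fix any admissible family, and define
\begin{equation}\label{eq:r}
\omega_x:=\|B\|\,\|Z_x\|\ge1,\qquad r(x):=\min\Bigl\{\frac\sigma2,\frac1{4K_2\omega_x}\Bigr\}.
\end{equation}
We follow the contraction argument of \cite[Theorem 5.1]{I}, keeping track of $\omega_x$.

\begin{lemma}\label{lem:retr}
Let $x\in X$ and $v\in\T_x$ with $\|v\|\le r(x)$. There is exactly one $u\in v+Z_x\Y$ with $\|u\|\le2r(x)$ and $BR_x(u)=c$. The map $R_x^B(v):=R_x(u)$ is a $C^2$ retraction on $\M^B$, and
\begin{equation}\label{eq:RB}
\begin{gathered}
\|u\|\le2\|v\|,\qquad\|R_x^B(v)-x\|\le2\|v\|,\\
D^2R_x^B(0)=(\Id-Z_xB)D^2R_x(0).
\end{gathered}
\end{equation}
Let $H_x:\T_x\to\T_x$ be the Hessian of $J\circ R_x^B$ at $0$, and let $m_x(v):=J(x)+(g(x),v)+\frac12(H_xv,v)$. There is $K_J>0$, independent of $x$ and $v$, such that
\begin{equation}\label{eq:KJ}
\|g(x)\|\le K_J,\qquad\|H_x\|\le K_J\omega_x,\qquad|J(R_x^B(v))-m_x(v)|\le K_J\omega_x\|v\|^2.
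\end{equation}
\end{lemma}

\begin{proof}
If $u=v-Z_x\delta$, then $BR_x(u)=c-\delta+BE_x(u)$. The equation to be solved is therefore
\[
u=v-Z_xBE_x(u).
\]
By \eqref{eq:E} and \eqref{eq:r}, the map $Z_xBE_x$ vanishes at $0$ and is $\frac12$-Lipschitz on the closed ball of radius $2r(x)$ in $\T_x\M$. So there is a unique solution in this ball, and $\|u\|\le2\|v\|$. It is $C^2$ in $v$ by the implicit function theorem. Furthermore, $u=v+O(\|v\|^2)$ and
\[
R_x^B(v)-x-v=(\Id-Z_xB)E_x(u).
\]
The right side has norm at most $4K_2\omega_x\|v\|^2\le\|v\|$. This gives the retraction property and \eqref{eq:RB}.

Since $\grad J$ and $\hess J$ are bounded within distance $\sigma$ of $X$, Taylor's formula now gives
\[
|J(R_x^B(v))-J(x)-(g(x),v)|\le\tfrac12K_J\omega_x\|v\|^2
\]
for some $K_J\ge\sup_X\|\grad J\|$. Letting $v\to0$ along rays bounds $H_x$, and \eqref{eq:KJ} follows.
\end{proof}

\begin{remark}[Comparison with uniform coercivity]\label{rem:compare}
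Under \cite[Assumption 5.1]{I}, one has $\|L_x^{-1}\|\le K_L$ on $X$, and $Z_x=P_xB^*L_x^{-1}$ is admissible with $\omega_x\le K_PK_L\|B\|^2$. Then $P_x^B$ and $R_x^B$ are the operators of \cite{I}, and $r(x)$ exceeds the radius $\Delta_{RL}$ used there.

Condition \eqref{eq:trans} is strictly weaker. In $\ell^2\times\R$, take
\[
\M=\{(z,(Wz,z))\mid\|z\|=1\},\qquad W=\operatorname{diag}\bigl((-1)^n/n\bigr),\qquad B(z,s)=s,\qquad c=0,
\]
with orthogonal projections and the retraction that normalizes $z$. On $\M^B$, the vector $Wz$ is nonzero and orthogonal to $z$, so \eqref{eq:trans} holds. However, $\|B|_{\T_x\M}\|\le2\|Wz\|\le2/n$ at feasible points supported on the coordinates $n$ and $n+1$. Thus no bounded family $P_x$ makes $L_x$ uniformly coercive.
\end{remark}

\section{Projection-Induced CG--Steihaug Steps}\label{sec:cg}

\subsection{Algorithm Design}

Fix $x\in X$ with $g(x)\ne0$, a radius $\Delta>0$, and a tolerance $\kappa\in(0,1)$. As in \cite[Section 6]{I}, let $A_x:=P_x^B(P_x^B)^*|_{\T_x}$. For $v\in\T_x$, we have $\|v\|^2=(v,(P_x^B)^*v)$, and hence $\Id\le A_x\le K_B^2\Id$. The projection-induced inner product $\langle u,v\rangle:=(A_x^{-1}u,v)$ and its norm $|\cdot|$ therefore satisfy
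\begin{equation}\label{eq:norms}
|v|\le\|v\|\le K_B|v|.
\end{equation}
In this inner product, $m_x$ has gradient $G:=A_xg(x)$ at $0$ and self-adjoint Hessian $\cH:=A_xH_x$. Let $L>0$ be any number with $L\ge K_B^2\|H_x\|$, and set $\tau:=\kappa|G|$. Then
\begin{equation}\label{eq:transfer}
\tau\ge\kappa\|g(x)\|,\qquad\|H_xv\|\le|\cH v|\le L|v|.
\end{equation}
The following is \cite[Algorithm 5]{I}, which is implemented there without applying $A_x^{-1}$.

\begin{algo}[CG--Steihaug]\label{alg:cg}
Set $p_0=0$, $y_0=G$, and $d_0=-G$. Pass $j=0,1,\dots$ consists of four steps.
\begin{enumerate}
\item If $\langle\cH d_j,d_j\rangle\le0$, return a minimizer of $m_x$ over the two points $p\in p_j+\R d_j$ with $\|p\|=\Delta$.
\item Set $\alpha_j=|y_j|^2/\langle\cH d_j,d_j\rangle$ and $p_{j+1}=p_j+\alpha_jd_j$. If $\|p_{j+1}\|\ge\Delta$, return the point $p$ of the segment $[p_j,p_{j+1}]$ with $\|p\|=\Delta$.
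\item Set $y_{j+1}=y_j+\alpha_j\cH d_j$. If $|y_{j+1}|\le\tau$, return $p=p_{j+1}$.
\item Set $\beta_{j+1}=|y_{j+1}|^2/|y_j|^2$ and $d_{j+1}=-y_{j+1}+\beta_{j+1}d_j$.
\end{enumerate}
\end{algo}

\subsection{Model Decrease and Step Length}

Suppose that pass $N$ is entered. Then $|y_j|>\tau$ for $j\le N$. By the classical CG relations \cite{HS}, the residuals $y_0,\dots,y_N$ are orthogonal, the directions $d_0,\dots,d_N$ are $\cH$-conjugate, and $y_j=G+\cH p_j$. The recursion for $d_j$ gives
\begin{equation}\label{eq:w}
d_j=-|y_j|^2w_j,\qquad w_j:=\sum_{i=0}^j\frac{y_i}{|y_i|^2},\qquad|w_j|^2=\sum_{i=0}^j\frac1{|y_i|^2}.
\end{equation}
The number $1/|w_j|$ is the residual norm of MINRES; see \cite{CM,CG}.

\begin{lemma}\label{lem:alpha}
For $j<N$, we have $\alpha_j\ge1/L$ and $|y_{j+1}|\le L\alpha_j|y_j|$.
\end{lemma}

\begin{proof}
Write $y_j=-d_j+\beta_jd_{j-1}$, omitting the last term if $j=0$. Conjugacy and the positivity of the earlier curvatures give
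\[
L|y_j|^2\ge\langle\cH y_j,y_j\rangle\ge\langle\cH d_j,d_j\rangle=|y_j|^2/\alpha_j.
\]
Since $\cH d_i=(y_{i+1}-y_i)/\alpha_i$, orthogonality gives $\langle\cH y_j,y_{j+1}\rangle=-|y_{j+1}|^2/\alpha_j$. The second bound follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:dec}
Algorithm \ref{alg:cg} terminates. If it returns $p$, then $D:=m_x(0)-m_x(p)$ satisfies
\begin{align}
D&\ge\frac{\|g(x)\|}{2K_B^2}\min\Bigl\{\Delta,\frac{\|g(x)\|}{\|H_x\|}\Bigr\},\label{eq:cauchy0}\\
D&\ge\frac{\|p\|}{3K_B}\min\Bigl\{\tau,\frac{\tau^{4/3}}{(L\|p\|)^{1/3}}\Bigr\}.\label{eq:dec}
\end{align}
\end{proposition}

\begin{proof}
Each completed pass stays in the trust region and lowers the model by $\frac12\alpha_j|y_j|^2\ge\tau^2/(2L)$. Hence there is a last pass $N$.

If the return occurs in Step 1, we may replace $p$ by the boundary point on the ray $p_j+\R_+d_j$. This preserves $\|p\|$ and does not increase $D$. In all cases we then have
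\[
p=\sum_{j=0}^Nt_jd_j,\qquad t_j>0,\qquad t_j\langle\cH d_j,d_j\rangle\le|y_j|^2,
\]
with $t_j=\alpha_j$ for $j<N$. Since $\langle y_j,d_j\rangle=-|y_j|^2$, pass $j$ lowers the model by at least $\frac12t_j|y_j|^2$. Therefore
\begin{equation}\label{eq:Dsum}
D\ge\frac12\sum_{j=0}^Nt_j|y_j|^2\ge\frac{N\tau^2}{2L}.
\end{equation}
Pass $0$ minimizes the model along the ray $-\R_+G$ within the trust region, which contains $\{|v|\le\Delta/K_B\}$. It gains at least $\frac12|G|\min\{\Delta/K_B,|G|/(K_B^2\|H_x\|)\}$. This proves \eqref{eq:cauchy0}, which is the bound of \cite[Proposition 8.1]{I}.

By \eqref{eq:norms}, \eqref{eq:w}, and \eqref{eq:Dsum},
\begin{equation}\label{eq:length}
\|p\|\le K_B\sum_{j=0}^Nt_j|y_j|^2|w_j|\le2K_BD\,|w_N|.
\end{equation}
Also, $\tau^2|w_N|^2\le N+1\le1+2LD/\tau^2$. If $2LD\le\tau^2$, we obtain $\|p\|\le2\sqrt2K_BD/\tau$. Otherwise we obtain $\|p\|^2\le16K_B^2LD^3/\tau^4$. Either inequality implies \eqref{eq:dec}.
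\end{proof}

We next bound $|w_N|$ independently of $N$. The proof cuts $w_N$ into approximate null vectors of $\cH$, in the manner of the Weyl sequences of spectral theory.

\begin{proposition}\label{prop:fred}
Let $\mu>0$, and suppose that $\|H_xv\|\ge\mu\|v\|$ on a subspace $V\subset\T_x$ of codimension at most $m$. Then
\[
\tau\|p\|\le2K_B\sqrt{(m+1)(1+16L^2/\mu^2)}\;D.
\]
\end{proposition}

\begin{proof}
Put $b:=16L^2/\mu^2$. By \eqref{eq:length}, it suffices to prove $\tau^2|w_N|^2\le(m+1)(b+1)$. Suppose that this fails. Each number $\tau^2/|y_i|^2$ is at most $1$, so their sum over $i<N$ exceeds $m(b+1)+b$. Group them consecutively, closing a group as soon as its sum exceeds $b$. Each closed group has sum at most $b+1$. We thus obtain indices $-1=j_0<j_1<\dots<j_{m+1}<N$ for which, with $w_{-1}:=0$, the orthogonal vectors $w_{j_l}-w_{j_{l-1}}$ all have norm greater than $\sqrt b/\tau$.

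Since there are $m+1$ such vectors, $V$ contains a combination
\[
v=\sum_{l=1}^{m+1}a_l(w_{j_l}-w_{j_{l-1}})=\sum_{l=1}^{m+1}(a_l-a_{l+1})w_{j_l},\qquad\sum_la_l^2=1,\quad a_{m+2}:=0.
\]
It satisfies $|v|>\sqrt b/\tau$. On the other hand, for $j<N$,
\[
\cH w_j=\frac{y_j}{\alpha_j|y_j|^2}-\frac{y_{j+1}}{\alpha_j|y_j|^2},
\]
and both terms have norm at most $L/\tau$ by Lemma \ref{lem:alpha}. For distinct $j$, the first terms are orthogonal, and so are the second terms. Since $\sum_l(a_l-a_{l+1})^2\le4$, we get $|\cH v|\le4L/\tau<\mu|v|$. This contradicts $|\cH v|\ge\|H_xv\|\ge\mu\|v\|\ge\mu|v|$.
\end{proof}

\section{Riemannian Trust-Region Method}\label{sec:tr}

\subsection{Algorithm Design}

We write $g_k$, $H_k$, $m_k$, and $\omega_k$ for the quantities at $x^k$.

\begin{algo}[Trust-region method]\label{alg:tr}
Choose $\bar\Delta>0$, $0<\Delta_0\le\min\{\bar\Delta,r(x^0)\}$, and $\tilde r\in[0,\frac14)$. For $k=0,1,\dots$, stop if $g_k=0$, and otherwise proceed as follows.
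\begin{enumerate}
\item Compute $p^k\in\T_{x^k}$ with $\|p^k\|\le\Delta_k$. Set
\[
D_k=m_k(0)-m_k(p^k),\qquad\rho_k=\bigl(J(x^k)-J(R_{x^k}^B(p^k))\bigr)/D_k.
\]
\item Set $x^{k+1}=R_{x^k}^B(p^k)$ if $\rho_k>\tilde r$, and $x^{k+1}=x^k$ otherwise.
\item Set $\Delta'=\Delta_k/4$ if $\rho_k<\frac14$. Set $\Delta'=\min\{2\Delta_k,\bar\Delta\}$ if $\rho_k>\frac34$ and $\|p^k\|=\Delta_k$. In the remaining cases, set $\Delta'=\Delta_k$.
\item Set $\Delta_{k+1}=\min\{\Delta',r(x^{k+1})\}$.
\end{enumerate}
\end{algo}

By Remark \ref{rem:compare}, the cap in Step 4 is never active in the setting of \cite{I}, where $\bar\Delta\le\Delta_{RL}$. The method is then exactly \cite[Algorithm 3]{I}.

We require the Cauchy decrease condition: for some $c_1>0$ and all $k$,
\begin{equation}\label{eq:cauchy}
D_k\ge c_1\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|\}.
\end{equation}
Algorithm \ref{alg:cg} satisfies it by \eqref{eq:cauchy0}.

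\subsection{Convergence Analysis for Algorithm \ref{alg:tr}}

We assume that $g_k\neq0$ for all $k$, since otherwise the method stops at a stationary point. Accepted steps strictly decrease $J$, so $x^k\in X$. Set
\[
\cS:=\{k\mid\rho_k\ge\tfrac14\},\qquad\gamma_k:=\min_{i\le k}\|g_i\|,\qquad J_*:=\lim_kJ(x^k),\qquad f_k:=J(x^k)-J_*.
\]
The iterations in $\cS$ are called successful. They are accepted and satisfy
\begin{equation}\label{eq:succ}
D_k\le4(f_k-f_{k+1}).
\end{equation}
By \eqref{eq:r}, the cap ensures that
\begin{equation}\label{eq:cap}
\omega_k\Delta_k\le1/(4K_2).
\end{equation}
Thus $\|H_k\|\Delta_k$ is bounded, although we have no a priori bound on $\|H_k\|$. Below, $C$ denotes positive constants independent of $k$. The radius estimates in the next lemma are of a standard type \cite{CGT}.

\begin{lemma}\label{lem:radius}
If $\sum_{k\in\cS}\|p^k\|<\infty$, then:
\begin{enumerate}
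\item[(1)] $\sum_{k\notin\cS}\Delta_k<\infty$;
\item[(2)] $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to some $x^*\in X$;
\item[(3)] $\gamma_k\le C\Delta_k$ and $\gamma_k^2\le CD_k$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Delta_{k+1}-\Delta_k\le-\frac34\Delta_k$ for $k\notin\cS$, and $\Delta_{k+1}-\Delta_k\le\|p^k\|$ for $k\in\cS$. Summation gives
\[
\tfrac34\sum_{k\notin\cS}\Delta_k\le\Delta_0+\sum_{k\in\cS}\|p^k\|,
\]
which proves (1). Hence $\sum_k\|p^k\|<\infty$, and (2) follows from \eqref{eq:RB} and Lemma \ref{lem:complete}.

Since $Z_x$ is continuous at $x^*$, we have $\bar\omega:=\sup_k\omega_k<\infty$ and $\underline r:=\inf_kr(x^k)>0$. Put $c_0:=\min\{1,3c_1/4\}/(K_J\bar\omega)$. If $\Delta_k\le c_0\|g_k\|$, then \eqref{eq:KJ} and \eqref{eq:cauchy} give
\[
D_k\ge c_1\|g_k\|\Delta_k,\qquad|1-\rho_k|\le K_J\bar\omega\Delta_k^2/D_k\le\tfrac34,
\]
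so $k\in\cS$. By induction, $\Delta_k\ge\min\{\Delta_0,\underline r,c_0\gamma_k/4\}$. Together with $\gamma_k\le\gamma_0$, \eqref{eq:cauchy}, and $\|H_k\|\le K_J\bar\omega$, this proves (3).
\end{proof}

Our first theorem is \cite[Theorem 8.1]{I} without any assumption on $L_x$.

\begin{theorem}\label{thm:liminf}
Under \eqref{eq:trans} and Assumption \ref{as}, Algorithm \ref{alg:tr} with any steps satisfying \eqref{eq:cauchy} gives $\liminf_k\|g_k\|=0$.
\end{theorem}

\begin{proof}
Otherwise $\inf_k\gamma_k>0$. Since $\|H_k\|\Delta_k$ is bounded, \eqref{eq:cauchy} gives $\Delta_k\le CD_k$. By \eqref{eq:succ}, $\sum_{k\in\cS}\Delta_k<\infty$. Part (1) of Lemma \ref{lem:radius} then gives $\Delta_k\to0$, which contradicts part (3).
\end{proof}

To obtain convergence of the iterates, we use the following two conditions.

\begin{definition}
Condition $(\mathrm L_\theta)$, where $\frac12\le\theta<1$, holds if there are $c_L,\varepsilon>0$ such that
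\[
\|g(x)\|\ge c_L(J(x)-J_*)^\theta\qquad\text{for all }x\in X\text{ with }0<J(x)-J_*<\varepsilon.
\]
The Fredholm condition $(\mathrm F)$ holds if there are $m\in\mathbb N$ and $\mu,\varepsilon>0$ with the following property. For each $x\in X$ with $\|g(x)\|\le\varepsilon$, we have $\|H_x\|\le1/\mu$, and $\|H_xv\|\ge\mu\|v\|$ on a subspace of $\T_x$ of codimension at most $m$.
\end{definition}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:trans} and Assumption \ref{as}, and let the steps of Algorithm \ref{alg:tr} be computed by Algorithm \ref{alg:cg}. Put $\nu=1$ if $(\mathrm F)$ holds, and $\nu=4/3$ otherwise. Then
\begin{equation}\label{eq:main}
\|g_k\|^\nu\,\|x^{k+1}-x^k\|\le C\bigl(J(x^k)-J(x^{k+1})\bigr)\qquad(k\in\cS).
\end{equation}
Suppose also that $(\mathrm L_\theta)$ holds, and that either $\theta<3/4$ or $(\mathrm F)$ holds. Then:
\begin{enumerate}
\item[(1)] $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges strongly to a point $x^*\in\M^B$ with $g(x^*)=0$. In particular, $\|g_k\|\to0$.
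\item[(2)] If $\theta=\frac12$, then $f_k=O(q^k)$ for some $q<1$. If $\theta>\frac12$, then $f_k=O(k^{-1/(2\theta-1)})$.
\item[(3)] If $\tilde r>0$, then $\|x^k-x^*\|\le Cf_k^{1-\nu\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply \eqref{eq:dec} with $L=K_B^2K_J\omega_k$. By \eqref{eq:cap}, $L\|p^k\|$ is bounded. Since $\tau\ge\kappa\|g_k\|$ and $\|g_k\|\le K_J$, we obtain
\begin{equation}\label{eq:nu}
\|g_k\|^\nu\|p^k\|\le CD_k\qquad\text{for all }k
\end{equation}
with $\nu=4/3$. Now let $(\mathrm F)$ hold. If $\|g_k\|>\varepsilon$, the bound just proved implies \eqref{eq:nu} with $\nu=1$. If $\|g_k\|\le\varepsilon$, the same follows from Proposition \ref{prop:fred} with $L=K_B^2/\mu$. In both cases, \eqref{eq:RB} and \eqref{eq:succ} give \eqref{eq:main}.

By Theorem \ref{thm:liminf}, infinitely many steps are accepted, so $f_k>0$ for all $k$. After decreasing $c_L$ to cover finitely many indices, we have $\|g_k\|\ge c_Lf_k^\theta$ for all $k$. Since $f_k$ is nonincreasing, also $\gamma_k\ge c_Lf_k^\theta$.

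We now use the telescoping argument of {\L}ojasiewicz, as in \cite{AMA}. Our hypothesis says that $\nu\theta<1$. For $k\in\cS$, \eqref{eq:nu} and \eqref{eq:succ} give
\begin{equation}\label{eq:tele}
\|p^k\|\le C(f_k-f_{k+1})f_k^{-\nu\theta}\le C\int_{f_{k+1}}^{f_k}s^{-\nu\theta}\,ds.
\end{equation}
The right side is summable, so Lemma \ref{lem:radius} applies. The limit is stationary by Theorem \ref{thm:liminf} and the continuity of $g$. This proves (1). If $\tilde r>0$, then \eqref{eq:tele} holds for every accepted step, with $1/\tilde r$ replacing $4$ in \eqref{eq:succ}. Summing from $k$ onward gives (3).

For (2), let $n_k$ be the number of successful indices below $k$. Lemma \ref{lem:radius}(3) gives $f_i^{2\theta}\le C(f_i-f_{i+1})$ for $i\in\cS$. Therefore
\[
n_k\le CI_k,\qquad I_k:=\int_{f_k}^{f_0}s^{-2\theta}\,ds.
\]
The same lemma and the radius update give $f_k^\theta\le C\Delta_k\le C\,2^{n_k}4^{-(k-n_k)}$. Taking logarithms and using $\log(f_0/f_k)\le f_0^{2\theta-1}I_k$, we get $k\le C(1+I_k)$. Evaluating $I_k$ proves (2).
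\end{proof}

\begin{remark}
Parts (1) and (2) include $\tilde r=0$, a value for which general trust-region methods can have nonstationary accumulation points \cite{Yu}.
\end{remark}

\begin{remark}[A different stopping test]\label{rem:test}
Suppose that Step 3 of Algorithm \ref{alg:cg} also returns when $\sum_{i\le j+1}|y_i|^{-2}\ge\tau^{-2}$. Then $|w_N|\le1/\tau$, and \eqref{eq:length} gives \eqref{eq:nu} with $\nu=1$. For this variant, Theorem \ref{thm:main} holds with $\nu=1$ for every $\theta<1$, without $(\mathrm F)$.
\end{remark}

\section{Sharpness of the Exponent $3/4$}\label{sec:sharp}

We construct problems on which CG keeps a constant residual norm for many passes, and meanwhile moves a fixed distance parallel to the set of minimizers.

\subsection{A Single Step}

The matrix below is a weighted path Laplacian. It realizes the constant residuals that are extremal in \cite{CM}. Let $e_0,\dots,e_n$ be the canonical basis of $\R^{n+1}$, and put $e_{n+1}:=0$.

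\begin{lemma}\label{lem:block}
Let $t>0$, $\Lambda\ge12t$, and $0<\epsilon\le1$. There exist $n\ge1$, a symmetric positive semidefinite matrix $S$ of order $n+1$, and a unit vector $\hat q\perp e_0$ such that:
\begin{enumerate}
\item[(1)] $\|S\|\le C(t,\Lambda)$, $\|Se_0\|\le9\epsilon^2$, and $(Se_0,e_0)\le36t\epsilon^2/\Lambda$;
\item[(2)] $p:=t\hat q-\frac\epsilon3e_0$ satisfies $Sp=0$;
\item[(3)] in the Euclidean metric, Algorithm \ref{alg:cg} with gradient $\epsilon^3e_0$ and Hessian $S+3\epsilon^2e_0e_0^\top$ returns $p$, for every $\kappa\in(0,1)$ and $\Delta>\|p\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n:=\lceil\Lambda^2/\epsilon^2\rceil$ and $s_n:=(1^2+\dots+n^2)^{1/2}$, so that $n^{3/2}/\sqrt3\le s_n\le n^{3/2}$. Define
\[
a_1=\dots=a_n:=\frac t{\epsilon^3s_n},\qquad\vartheta:=3\epsilon^2na_1,\qquad a_0:=\frac{1-\vartheta}{3\epsilon^2}.
\]
Then $\vartheta\le6t/\Lambda\le\frac12$, and
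\[
\sum_{j=0}^na_j=\frac1{3\epsilon^2},\qquad\frac1{a_0}\le6\epsilon^2,\qquad\frac1{a_1}\le\frac{(\Lambda^2+1)^{3/2}}t.
\]
With the convention $u_{n+1}=0$, define symmetric matrices $M$ and $S$ by
\[
(Mu,u):=\sum_{j=0}^n\frac{(u_j-u_{j+1})^2}{a_j},\qquad S:=M-3\epsilon^2e_0e_0^\top.
\]
The Cauchy--Schwarz inequality gives $u_0^2\le(\sum_ja_j)(Mu,u)$, so $S\ge0$. Also $\|S\|\le\|M\|\le4\max_ja_j^{-1}$, and
\[
Se_0=\frac{3\epsilon^2\vartheta}{1-\vartheta}e_0-\frac1{a_0}e_1.
\]
This proves (1).

Put $\mathbf 1_j:=e_0+\dots+e_j$. Then $M\mathbf 1_j=(e_j-e_{j+1})/a_j$. By induction, untruncated CG produces
\[
y_j=\epsilon^3e_j,\qquad d_j=-\epsilon^3\mathbf 1_j,\qquad\alpha_j=a_j\qquad(0\le j\le n),
\]
and $y_{n+1}=0$. Its last iterate is
\[
p=-\epsilon^3\sum_{j=0}^na_j\mathbf 1_j=t\hat q-\frac\epsilon3e_0,\qquad\hat q:=-\frac{(0,n,n-1,\dots,1)}{s_n}.
\]
All curvatures are positive, all earlier iterates are shorter than $p$, and all earlier residuals have norm $|y_0|$. This proves (3). Finally, $Mp=-\epsilon^3e_0$ gives (2).
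\end{proof}

\subsection{Divergent Iterates}

We say that the \emph{Palais--Smale condition} holds if every sequence in $X$ along which $g\to0$ has a subsequence converging in $X$.

\begin{theorem}\label{thm:sharp}
Let $\kappa\in(0,1)$, $\tilde r\in[0,\frac14)$, and $0<\Delta_0\le\bar\Delta$, with $\bar\Delta$ below an absolute constant. There are two instances of \eqref{eq:model} that satisfy all assumptions of \cite{I}, with orthogonal $P_x$, and for which
\begin{equation}\label{eq:L34}
J(x)\ge0,\qquad\|g(x)\|\ge\tfrac12J(x)^{3/4}\qquad\text{for all }x\in\M^B.
\end{equation}
In both, there is a starting point from which every iteration of Algorithms \ref{alg:cg}--\ref{alg:tr} is successful, $J(x^k)\to0$, and
\begin{equation}\label{eq:div}
\inf_k\|x^{k+1}-x^k\|>0,\qquad J(x^k)-J(x^{k+1})=\tfrac{65}{324}\|g_k\|^{4/3}.
\end{equation}
The two instances have the following further properties.
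\begin{enumerate}
\item[(I)] $J$ is a coercive continuous polynomial of degree at most $8$, and $(x^k)$ has no convergent subsequence.
\item[(II)] $\hess J$ is Lipschitz on bounded sets, the Palais--Smale condition holds, and the stationary points form a circle.
\end{enumerate}
Consequently, without $(\mathrm F)$, neither the range $\theta<3/4$ nor the power $4/3$ in Theorem \ref{thm:main} can be improved.
\end{theorem}

\begin{proof}
\textbf{Step 1: The intended iterates.} Put
\[
t:=\Delta_0/2,\qquad\lambda:=(1+t^2)^{-1/2},\qquad\epsilon_k:=(2/3)^k\min\{1,t\}.
\]
We choose a Hilbert space $\mathcal Z$, unit vectors $z_k\perp q_k$ in $\mathcal Z$ with $z_{k+1}=\lambda(z_k+tq_k)$, and functions $\chi_k:\mathcal Z\times\R\to\R$.

For (I), let $\mathcal Z=\ell^2(\mathbb Z)$ with canonical basis $(\phi_j)$, and set
\[
z_k=t\lambda\sum_{j\le k}\lambda^{k-j}\phi_j,\qquad q_k=\phi_{k+1},\qquad\ell_k(z)=\frac{(z,\phi_k-\lambda\phi_{k+1})}{t\lambda},\qquad\chi_k(z,\xi)=\frac{\xi\,\ell_k(z)^2}{\epsilon_k}.
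\]
Then $\ell_k(z_j)=\delta_{jk}$, $(z_j,z_k)=\lambda^{|j-k|}$, and $\sum_k\ell_k(z)^2\le4\|z\|^2/(t\lambda)^2$.

For (II), let $\mathcal Z=\R^2$ and $\varphi=\arctan t$, and set
\[
z_k=(\cos k\varphi,\sin k\varphi),\qquad q_k=(-\sin k\varphi,\cos k\varphi),\qquad\chi_k(z,\xi)=\chi(\xi/\epsilon_k).
\]
Here $\chi$ is smooth, has compact support in $(\frac56,\frac65)$, and satisfies $\chi(1)=1$. The supports of the $\chi_k$ are disjoint.

In both cases $\chi_k(z_k,\epsilon_k)=1$, while $\chi_k$ and $D\chi_k$ vanish at $(z_j,\epsilon_j)$ for $j\ne k$. Define
\[
b_k(z,\xi):=\chi_k(z,\xi)\Bigl(\xi-\epsilon_k+\frac{\epsilon_k}{3t}(z,q_k)\Bigr),\qquad\tilde b_k:=\xi\,\partial_\xi b_k-b_k.
\]
There is a constant $C_*$, depending only on $t$ and $\chi$, such that
\begin{equation}\label{eq:Cstar}
\sum_k\epsilon_k^2\,\tilde b_k(z,\xi)^2\le C_*\xi^4\qquad\text{whenever }\|z\|=1.
\end{equation}
Indeed, in (I) we have $\tilde b_k=\xi^2\ell_k(z)^2/\epsilon_k$. In (II), at most one term is nonzero, and for that term $|\tilde b_k|\le C\epsilon_k$ and $\epsilon_k\le\frac65\xi$.

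\medskip
\noindent\textbf{Step 2: The problem.} Fix $\Lambda:=\max\{12t,24tC_*\}$. Let $n_k$, $S_k$, and $\hat q_k$ be given by Lemma \ref{lem:block} for $\epsilon=\epsilon_k$. Let $\mathcal V$ be the Hilbert sum of the spaces $V_k:=\{e_0,\hat q_k\}^\perp\subset\R^{n_k+1}$. On $\E:=\mathcal Z\times\R\times\mathcal V\times\R$, with points $x=(z,\xi,v,s)$, define
\[
\M:=\{x\mid\|z\|=1\},\qquad Bx:=s,\qquad c:=0.
\]
Take $P_x$ orthogonal, and let $R_x(u)$ be $x+u$ with its first component normalized. Then $L_x=1$, $A_x=\Id$, and $R_x^B$ is the restriction of $R_x$ to $\T_x$. The geometric constants, and hence the radius $\Delta_{RL}$ of \cite{I}, are absolute. We require $\bar\Delta\le\Delta_{RL}$.

Put $u_k:=v_k+b_k(z,\xi)e_0\in\R^{n_k+1}$ and
\[
Q:=\frac12\sum_k(S_ku_k,u_k),\qquad F:=\frac{\xi^4+\|v\|^4}4+Q,\qquad J:=F+\|z\|^2-1+s^2.
\]
Since $Q\ge0$, $J$ is coercive and bounded below, and $J=F$ on $\M^B$.

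To check regularity, write $Q=\frac12\sum_k(S_kv_k,v_k)+\sum_kQ_k$, where
\[
Q_k:=b_k\,(S_ke_0,v_k)+\tfrac12b_k^2\,(S_ke_0,e_0).
\]
The first sum is a bounded quadratic form. For the second, we work on a bounded set and use $\|S_ke_0\|\le9\epsilon_k^2$.

In (I), $Q_k$ is a polynomial of degree at most $8$, and $|Q_k|\le C\ell_k(z)^2$. The sum is therefore a polynomial of degree at most $8$ that is bounded on bounded sets, hence a continuous polynomial.

In (II), the derivatives of order $i\le3$ of $b_k$ are $O(\epsilon_k^{1-i})$, so those of $Q_k$ are $O(\epsilon_k^{3-i})$. Thus the series converges in $C^2$. Since the supports are disjoint, the partial sums have uniformly bounded third derivatives, so the Hessian of the sum is Lipschitz.

In both cases, $\grad J$ and $\hess J$ are bounded on bounded sets, and the series can be differentiated twice term by term along any line.

\medskip
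\noindent\textbf{Step 3: The {\L}ojasiewicz inequality.} At $x\in\M^B$, the vector $W:=(0,\xi,v,0)$ is tangent, and $Du_k[W]=u_k+\tilde b_ke_0$. Since $S_k\ge0$,
\[
(S_ku_k,u_k+\tilde b_ke_0)\ge\tfrac12(S_ku_k,u_k)-\tfrac12\tilde b_k^2(S_ke_0,e_0).
\]
Lemma \ref{lem:block}(1) and \eqref{eq:Cstar} then give
\[
(g(x),W)\ge\Bigl(1-\frac{18tC_*}\Lambda\Bigr)\xi^4+\|v\|^4+Q\ge F(x).
\]
Since $\|W\|^4\le8F(x)$, we obtain \eqref{eq:L34}.

In particular, $g\to0$ forces $(\xi,v)\to0$. Conversely, every feasible point with $(\xi,v)=0$ is a minimizer. In (II), this gives the Palais--Smale condition and identifies the stationary points.

\medskip
\noindent\textbf{Step 4: The iteration.} We show by induction that $x^k=(z_k,\epsilon_k,0,0)$ and $\Delta_k=\Delta_0$. At this point all $u_j$ vanish. Hence
\[
J(x^k)=\epsilon_k^4/4,\qquad g_k=\grad F(x^k)=(0,\epsilon_k^3,0,0).
\]
The retraction is affine in $\xi$, so the quadratic form of $H_k$ is the restriction of $D^2F(x^k)$ to $\T_{x^k}$.

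Let $\dot x=(\dot z,\dot\xi,\dot v,0)\in\T_{x^k}$ and $\zeta:=(\dot z,q_k)$. Then $Du_j[\dot x]=\dot v_j$ for $j\ne k$, and
\[
Du_k[\dot x]=\dot v_k+\Bigl(\dot\xi+\frac{\epsilon_k\zeta}{3t}\Bigr)e_0.
\]
By Lemma \ref{lem:block}(2), this vector differs from $h:=\dot\xi e_0+\zeta\hat q_k+\dot v_k$ by an element of $\ker S_k$. Therefore
\[
(H_k\dot x,\dot x)=\bigl((S_k+3\epsilon_k^2e_0e_0^\top)h,h\bigr)+\sum_{j\ne k}(S_j\dot v_j,\dot v_j).
\]
Thus the subspace $\R q_k\times\R\times V_k\times\{0\}$ contains $g_k$ and is invariant under $H_k$. On it, the isometry $\dot x\mapsto h$ identifies the subproblem with that of Lemma \ref{lem:block}(3). Since $t^2+\epsilon_k^2/9<\Delta_0^2$, the returned step is the interior point
\[
p^k=(tq_k,-\epsilon_k/3,0,0).
\]
Its retraction is $(z_{k+1},\epsilon_{k+1},0,0)$. The predicted decrease is $\epsilon_k^4/6$, and the actual decrease is $\frac14(1-\frac{16}{81})\epsilon_k^4=\frac{65}{324}\epsilon_k^4$. So $\rho_k=65/54$, the step is accepted, and the radius is unchanged. This completes the induction.

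Finally, $\|z_{k+1}-z_k\|^2=2(1-\lambda)$, which gives \eqref{eq:div}. In (I), $\|z_j-z_k\|^2\ge2(1-\lambda)$ for all $j\ne k$, so no subsequence converges.
\end{proof}

\section{Analytic Problems and Elastic Rods}\label{sec:app}

\subsection{Verification of $(\mathrm F)$ and $(\mathrm L_\theta)$}

We use the {\L}ojasiewicz--Simon inequality \cite{Si} in the following form \cite[Theorem 1]{FM}. Let $f$ be real-analytic near a critical point $0$ in a Hilbert space, and let its Hessian at $0$ be a Fredholm operator. Then there are $C>0$ and $\theta\in[\frac12,1)$ such that $|f(u)-f(0)|^\theta\le C\|Df(u)\|$ near $0$.

\begin{proposition}\label{prop:analytic}
Suppose that the Palais--Smale condition holds and that $H_{\bar x}$ is Fredholm at every stationary point $\bar x\in X$. Then $(\mathrm F)$ holds. If $\M$ and $J$ are also real-analytic, then $(\mathrm L_\theta)$ holds for some $\theta<1$.
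\end{proposition}

\begin{proof}
The stationary points in $X$ form a compact set, and each neighborhood of this set contains $\{x\in X\mid\|g(x)\|\le\varepsilon\}$ for some $\varepsilon>0$. We first work near one stationary point $\bar x$.

Write $\M^B$ near $\bar x$ as the zero set of a $C^2$ submersion $h$ into a Hilbert space. Then $\grad J(x)=g(x)+Dh(x)^*\lambda(x)$, where $\lambda$ is continuous, as is the orthogonal projection $\Pi_x$ onto $\T_x$. Let $\gamma$ be a $C^2$ curve in $\M^B$ with $\gamma(0)=x$ and $\gamma'(0)=v$. Differentiating $h\circ\gamma=0$ twice gives
\begin{equation}\label{eq:second}
(J\circ\gamma)''(0)=D^2J(x)[v,v]-\bigl(\lambda(x),D^2h(x)[v,v]\bigr)+\bigl(g(x),\gamma''(0)\bigr).
\end{equation}
For $\gamma(s)=R_x^B(sv)$ and $x\in X$ near $\bar x$, the last term is $O(\|g(x)\|\,\|v\|^2)$ by \eqref{eq:RB}. Hence the self-adjoint operator
\[
\widehat H_x:=H_x\Pi_x+\Id-\Pi_x
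\]
is norm-continuous at $\bar x$.

Since $\widehat H_{\bar x}$ is Fredholm, it is bounded below on $V:=(\ker\widehat H_{\bar x})^\perp$, which has finite codimension. For $x\in X$ near $\bar x$, the operators $H_x$ are therefore uniformly bounded, and uniformly bounded below on $V\cap\T_x$. A finite cover of the stationary set gives $(\mathrm F)$.

In the analytic case, the implicit function theorem gives an analytic local parametrization $\psi$ of $\M^B$ over $\T_{\bar x}$, with $\psi(0)=\bar x$ and $D\psi(0)=\Id$. By \eqref{eq:second}, the Hessian of $J\circ\psi$ at $0$ is $H_{\bar x}$. The {\L}ojasiewicz--Simon inequality gives $|J(x)-J(\bar x)|^\theta\le C\|g(x)\|$ near $\bar x$. If $J(\bar x)\ne J_*$, we instead take a neighborhood on which $|J-J_*|$ is bounded away from zero. Choose a finite cover by such neighborhoods and the largest of the exponents. Outside the cover, $\|g\|$ is bounded away from zero on $X$. This proves $(\mathrm L_\theta)$.
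\end{proof}

\subsection{Inextensible Elastic Rods}

In this subsection, $|\cdot|$ is the Euclidean norm of $\R^3$. For a rod of length $L_0$ with prescribed unit end tangents $t_0$ and $t_1$, let $\E=H^1(0,L_0;\R^3)$ and
\[
\M=\{x\in\E\mid|x|\equiv1,\ x(0)=t_0,\ x(L_0)=t_1\},
\]
\[
Bx=\int_0^{L_0}x\,ds,\qquad J(x)=\frac{EI}2\int_0^{L_0}|x'|^2\,ds+l(x).
\]
Here $EI>0$, and the load term $l$ is continuous and affine. Assume that $|c|<L_0$ and $\M^B\ne\emptyset$.

We use the operators of \cite[Section 2]{II}. The projection $P_x$ is the $H^1$-orthogonal projection onto $H_0^1$ followed by the pointwise projection onto $x(s)^\perp$. The retraction is $R_x(v)=(x+v)/|x+v|$, and $Z_x=P_xB^*L_x^{-1}$. It is shown there that Assumption \ref{as} holds and that $L_x$ is uniformly coercive on bounded sets. In particular, $Z_x$ is bounded on $X$. The energy in \cite{II} contains a further term that is constant on $\M$ and does not affect the iterates.

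\begin{corollary}\label{cor:rod}
For every load and every feasible starting point, Algorithms \ref{alg:cg}--\ref{alg:tr} either stop at a stationary point or generate a sequence of finite length that converges in $H^1$ to a stationary point. The rates of Theorem \ref{thm:main} hold with $\nu=1$ and some $\theta<1$.
\end{corollary}

\begin{proof}
We check the hypotheses of Proposition \ref{prop:analytic}. The functional $J$ is a polynomial. Since $H^1(0,L_0)$ is a Banach algebra, the local parametrization $R_x(v)=(x+v)(1+|v|^2)^{-1/2}$ is analytic near $v=0$. Hence $\M$ is analytic. The product rule gives
\begin{equation}\label{eq:prod}
\bigl\||u|^2x\bigr\|\le C\|u\|_\infty\|u\|\qquad(x\in X,\ u\in\E).
\end{equation}

Let $x_n\in X$ with $g(x_n)\to0$. A subsequence converges weakly in $H^1$ and uniformly to some $x\in\M^B$. The differences $u_n:=x_n-x$ vanish at the endpoints and satisfy $Bu_n=0$ and $x_n\cdot u_n=\frac12|u_n|^2$. Thus
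\[
v_n:=(\Id-Z_{x_n}B)\bigl(u_n-\tfrac12|u_n|^2x_n\bigr)\in\T_{x_n},
\]
and $\|v_n-u_n\|\to0$ by \eqref{eq:prod}. It follows that $DJ(x_n)[u_n]=(g(x_n),v_n)+o(1)\to0$. Weak convergence gives $DJ(x)[u_n]\to0$. Subtracting, we get $EI\|u_n'\|_{L^2}^2\to0$. This proves the Palais--Smale condition.

Since $D^2R_x(0)[v,v]=-|v|^2x$, it follows from \eqref{eq:RB}, \eqref{eq:prod}, and the Poincar\'e inequality that
\[
(H_xv,v)\ge C^{-1}\|v\|^2-C\|v\|_\infty\|v\|\qquad(v\in\T_x).
\]
If $v$ vanishes at the points $iL_0/n$, $0\le i\le n$, then $\|v\|_\infty\le\sqrt{L_0/n}\,\|v\|$. For large $n$, the operator $H_x$ is therefore bounded below on a closed subspace of finite codimension. It has closed range and finite-dimensional kernel, and it is self-adjoint, so it is Fredholm.
\end{proof}

\section{Conclusions}

The convergence theorem of \cite{I} does not need uniform coercivity: pointwise transversality suffices once the projection and the radius are chosen suitably. For CG--Steihaug steps in a Hilbert space, a {\L}ojasiewicz inequality by itself guarantees convergence of the iterates exactly when its exponent is below $3/4$. This restriction disappears under the Fredholm condition, which holds for elastic rods, or with the stopping test of Remark \ref{rem:test}.

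One of our counterexamples is analytic, and the other satisfies the Palais--Smale condition. We do not know whether the threshold remains $3/4$ when both properties are assumed and the Hessian is not Fredholm.

\end{document}
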